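# How Many Queues Does a Data Center Need? Approximation Thresholds for Model-Independent Server Provisioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Virtual Server Provisioning and Selection (VSPS) problem, each Data Center (DC) runs one pool of servers, which must be fast enough for the farthest client it serves. We ask how many pools per DC an efficient algorithm needs in order to compete with the optimum under an arbitrary monotone queueing model. Suppose each of $N$ clients can use at most $f\ge2$ DCs, the optimum runs $p$ pools per DC ($p=1$ in VSPS), and the algorithm may run $q\ge p$. Let $\kappa$ be the factor by which the cost of a pool departs from a concave function of its load; $\kappa\le2$ whenever capacity is superadditive. For $q\ge pf$, we give a polynomial-time $\kappa\alpha$-approximation, where $\alpha=f(q+1-p)/(q+1-pf)$. Under the Unique Games Conjecture, no constant below $\alpha$ is achievable, even when $\kappa$ is arbitrarily close to 1. For $q=pf-1$, we give a $\kappa N$-approximation, and the same conjecture rules out every constant ratio. For $q\le pf-2$, every ratio polynomial in the numbers of clients and DCs is NP-hard to achieve, even with M/M/1 servers.**

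***Index Terms*—Distributed Data Centers, Server Provisioning, Resource Augmentation, Hardness of Approximation.**

## I. Introduction

We consider a cloud system in which $N$ clients send requests to $M$ geographically distributed DCs, where Virtual Servers (VSs) process them. Communication delay plus queueing delay must stay below a threshold $T$. The VSPS problem of Xu *et al.* [16] asks for the cheapest way to provision VSs and route requests. Their aim was an algorithm that does not depend on the queueing model. Their guarantee, however, requires capacity to be linear in the number of VSs, and it grows linearly with the ratio of the largest demand to the smallest.

The obstacle is that all clients of a DC share one delay budget. A single light, distant client can force a DC to serve its heavy, nearby clients at low utilization. An operator can respond by splitting the VSs into several *pools*, each with its own queue and delay target. Each pool must be deployed and monitored separately, so we ask: *how many pools are needed for a model-independent guarantee, and what does each further pool buy?*

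Let $f\ge2$ bound the number of DCs that a client can use. We compare an algorithm running $q$ pools per DC with the best solution running $p\le q$. The queueing model enters only through a number $\kappa\ge1$, defined in Section III. It is at most 2 if merging two groups of VSs with the same delay target never loses capacity. Our contributions are as follows.

- For $q\ge pf$, we give a polynomial-time $\kappa\alpha$-approximation (Theorem 1), where
$$\alpha=\frac{f\,(q+1-p)}{q+1-pf}.\tag{1}$$
Under the Unique Games Conjecture (UGC), $\alpha$ cannot be replaced by a smaller constant for any fixed $p,q,f$ (Theorem 3). If the required number of VSs is a concave function of the load rounded up, $\alpha$ is then the exact threshold, up to an additive allowance of one VS per pool in the optimum.
- For $q=pf-1$, we give a polynomial-time $\kappa N$-approximation (Theorem 2). Under the UGC no constant ratio is possible (Theorem 3).
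- For $q\le pf-2$, no ratio polynomial in $N+M$ is possible unless P = NP (Theorem 4).

For example, take the VSPS optimum as the benchmark ($p=1$), three usable DCs per client, and $\kappa$ tending to 1. One pool admits no polynomial ratio. Two pools admit ratio $N$ but, under the UGC, no constant. For three, four and five pools, the optimal ratios under the UGC are 9, 6 and 5.

To our knowledge, this trade-off has not been studied before. A proof of the UGC was recently announced [12]. Granting it, all our lower bounds need only P $\ne$ NP.

## II. Related Work

In [16], VSPS is reduced to weighted set cover. For linear capacities this gives the ratio $2(1+(K-1)\Delta)\ln N$, where $\Delta$ is the demand ratio and $K\le N$ depends on the optimal solution. The same paper proves logarithmic hardness. Choosing a few service tiers at a single resource is treated by Rouskas [13].

With one DC, our problem becomes lot sizing with a limited number of orders. We use the Wagner–Whitin recursion [15] and the known use of marginal costs as dual variables in lot sizing [14]. Replacing a staircase cost by affine functions is standard in soft-capacitated facility location [10].

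With many DCs, the problem contains vertex cover in hypergraphs of rank $f$. There, ratio $f$ is achievable [9] and is optimal under the UGC [11]; see [8] for a capacitated version. Rounding at $1/f$ and then solving one-dimensional subproblems is the method of [6] for stabbing problems; see [5] for recent thresholds in that area. Blum *et al.* [2] study vertex covers that use few vertices from each of several groups, with the group budget as the only objective.

Brandts, Wrochna and Živný [4], extending [1], prove a dichotomy for promise satisfiability on non-Boolean domains. Theorem 4 is a reduction from their hardness result, so the location of the transition between $pf-2$ and $pf-1$ is inherited from them. The tie-breaking step in Theorem 2 adapts a device of Brakensiek and Guruswami [3].

This work differs from the above in three ways. 1) Its guarantees hold for nonlinear capacities and do not depend on $\Delta$. 2) It bounds the total cost and the budget of every DC simultaneously. 3) It determines the exact trade-off (1), which exceeds the vertex cover threshold $f$ for every finite $q$. The main new tools are the cost shares of Lemma 3 and the matching construction in Theorem 3.

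## III. Problem Formulation

Client $i$ has demand $d_i>0$ and communication delay $t_{ij}$ to DC $j$. A VS at DC $j$ costs $c_j>0$. Let $\Lambda=\sum_i d_i$.

A *pool* at DC $j$ consists of $m\ge1$ VSs and a *reach* $\tau$. It accepts traffic from clients with $t_{ij}\le\tau$, up to the capacity $C_j(m,\tau)$. This is the largest rate that $m$ VSs sustain within queueing delay $T-\tau$. We assume that $C_j$ is nondecreasing in $m$ and nonincreasing in $\tau$.

Let $R_j$ be the set of delays $t_{ij}$ at which $C_j$ is not identically zero. Only reaches in $R_j$ need be considered. DC $j$ is *usable* for client $i$ if $t_{ij}\in R_j$. Every client has between 1 and $f$ usable DCs. As in the integer program of [16], the input lists $C_j(m,\tau)$ for all $\tau\in R_j$ and $m\le M_j$, where $C_j(M_j,\tau)\ge\Lambda$.

*Definition 1 (Multi-pool VSPS):* A **$q$-pool solution** opens at most $q$ pools at each DC and divides each client's demand among pools that accept it, respecting capacities. Its cost is the total cost of its VSs, and $\mathrm{OPT}_q$ is the minimum cost. Given $p\le q$, a **$\beta$-approximation** returns a $q$-pool solution of cost at most $\beta\,\mathrm{OPT}_p$.

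VSPS is the case $p=q=1$. The cheapest pool with load $\lambda\in(0,\Lambda]$ and reach $\tau$ costs
$$g_j(\lambda,\tau)=c_j\min\{m\ge1: C_j(m,\tau)\ge\lambda\}.$$
Let $\hat g_j(\cdot,\tau)$ be the least concave function above $g_j(\cdot,\tau)$ on $(0,\Lambda]$, and define
$$\kappa=\sup_{j,\tau,\lambda}\ \hat g_j(\lambda,\tau)/g_j(\lambda,\tau).$$
Two classes of models are of particular interest.

1) *Superadditive models* satisfy $C_j(m+m',\tau)\ge C_j(m,\tau)+C_j(m',\tau)$. For any load $a$, they give $g_j(\lambda,\tau)\le\lceil\lambda/a\rceil g_j(a,\tau)\le(1+\lambda/a)g_j(a,\tau)$. The last expression is affine in $\lambda$, so it also bounds $\hat g_j$. Taking $\lambda=a$ gives $\kappa\le2$.

2) *Concave models* satisfy $g_j(\lambda,\tau)=c_j\lceil h_j(\lambda,\tau)\rceil$ with $h_j$ concave in $\lambda$. Then $\hat g_j\le c_j(h_j+1)\le g_j+c_j$. The linear capacities of [16] are of this kind.

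The function $\hat g_j(\cdot,\tau)$ is the minimum of $O(M_j)$ affine functions $F+P\lambda$ with $F,P\ge0$, which a convex hull computation finds. We call each resulting triple $(\tau,F,P)$ an *offer* of DC $j$. It *admits* the clients with $t_{ij}\le\tau$.

An *$s$-plan* $\pi$ of DC $j$ selects at most $s$ offers and a set $S(\pi)$ of clients, and assigns each of these clients wholly to a selected offer that admits it. Its cost is the sum of $F+P\lambda$ over the selected offers, where $\lambda$ is the demand assigned to the offer. Let $\widehat{\mathrm{OPT}}_p$ be the least total cost of $p$-plans, one per DC, that together serve every client.

*Lemma 1:* (a) Any $s$-plans, one per DC, that together serve every client yield an $s$-pool solution of no greater cost. (b) $\widehat{\mathrm{OPT}}_p\le\kappa\,\mathrm{OPT}_p$. In concave models, also $\widehat{\mathrm{OPT}}_p\le \mathrm{OPT}_p+p\sum_jc_j$.

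*Proof:* (a) Keep one assignment per client. Replace each offer of load $\lambda>0$ by a pool of cost $g_j(\lambda,\tau)\le F+P\lambda$.

(b) In an optimal solution, replace each pool of load $\lambda>0$ by an offer of the same reach with $F+P\lambda=\hat g_j(\lambda,\tau)$. This multiplies its cost by at most $\kappa$, and in concave models adds at most $c_j$. Then move each client wholly to the offer of least $P$ among those it uses. This does not increase the cost. ■

Our relaxation has a variable $z_{j\pi}\ge0$ for each $p$-plan $\pi$ of DC $j$, including the empty plan.

Plan-LP:
$$\min\ \sum_j\sum_\pi z_{j\pi}\,\mathrm{cost}(\pi)\tag{2}$$
subject to
$$\sum_\pi z_{j\pi}=1,\qquad j\in\{1,\dots,M\};\tag{3}$$
$$\sum_j\ \sum_{\pi:\,i\in S(\pi)}z_{j\pi}\ge1,\qquad i\in\{1,\dots,N\}.\tag{4}$$
Constraints (3) give each DC a probability distribution over plans. Constraints (4) require each client to be served at least once in expectation. The optimal value is at most $\widehat{\mathrm{OPT}}_p$.

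## IV. Optimization Framework

In this section $q\ge pf$. The algorithm uses the relaxation only to select a DC for each client. Each DC then forms its pools on its own.

**Algorithm 1** Pool-LP

> **Step 1** Solve Plan-LP, and let $x_{ij}:=\sum_{\pi:\,i\in S(\pi)}z_{j\pi}$.
>
> **Step 2** Assign each client $i$ to one DC $j$ with $x_{ij}\ge1/f$. Let $A_j$ be the set assigned to DC $j$.
>
> **Step 3** At each DC $j$, compute a cheapest $q$-plan serving $A_j$. Convert the plans to pools by Lemma 1(a).

Step 2 is possible by (4), since at most $f$ of a client's values $x_{ij}$ are nonzero.

### A. A Single Data Center

Fix a DC and a set $A$ of clients for which it is usable. Number them $1,\dots,n$ from farthest to nearest. An offer that admits client $k$ then admits all later clients.

Given a set of offers, a client's *best offer* is the admitting one of least $P$, with ties broken in a fixed order. The set of admitting offers grows with $k$. Hence the clients that share a best offer are consecutive, and we call them its *run*.

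Let $H_s(k)$ be the least cost of an $s$-plan serving clients $1,\dots,k$. Thus $H_s(0)=0$, and $H_0(k)=\infty$ for $k\ge1$.

*Lemma 2:* A cheapest $q$-plan serving $A$ can be found in polynomial time. So can a $p$-plan maximizing $\sum_{i\in S(\pi)}u_i-\mathrm{cost}(\pi)$, for given numbers $u_i\ge0$.

*Proof:* In both problems we may assume that served clients use their best offers. So for $s,k\ge1$,
$$H_s(k)=\min\Big\{H_{s-1}(h)+F+P\sum_{h<i\le k}d_i\Big\},\tag{5}$$
where the minimum is over $0\le h<k$ and offers $(\tau,F,P)$ admitting client $h+1$.

The second problem asks for at most $p$ disjoint intervals $(h,k]$ of maximum total value. Each interval takes an offer admitting client $h+1$ and has value $-F+\sum_{h<i\le k}\max\{0,u_i-Pd_i\}$. The same kind of recursion solves this problem. ■

The next lemma charges the cost of a $q$-plan to the clients, so that a cheap $p$-plan can collect only a small part of the charges. Write $u(S)=\sum_{i\in S}u_i$.

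*Lemma 3:* Let $\Gamma=H_q(n)$ and $w=q+1-p$. There are numbers $u_i\ge0$ with $u(A)=(q+1)\Gamma$ such that every $p$-plan $\pi$ with $S(\pi)\subseteq A$ satisfies
$$u(S(\pi))\le p\,\Gamma+w\cdot\mathrm{cost}(\pi).\tag{6}$$

*Proof:* For $0\le s\le q$, let $E_s(k)=\min\{H_s(k),\Gamma\}$. Each $E_s$ is nondecreasing in $k$, with $E_s(0)=0$ and $E_s(n)=\Gamma$. Define
$$u_k=\sum_{s=0}^{q}\big(E_s(k)-E_s(k-1)\big).$$
Then $u_k\ge0$ and $u(A)=(q+1)\Gamma$. We prove (6) in three steps.

*1) The ratio $u_k/d_k$ is nonincreasing in $k$.* Call a sequence $X(0),\dots,X(n)$ concave if $(X(k)-X(k-1))/d_k$ is nonincreasing. Equivalently, $X(k)$ is a concave function of $d_1+\dots+d_k$. This property is preserved by sums and by taking the minimum with a constant.

The sequence $E_0=(0,\Gamma,\dots,\Gamma)$ is concave. For $s\ge1$ and $1\le k<n$, take a plan attaining $H_s(k)$, and let $P$ be the slope of the offer serving client $k$. We may remove client $k$ from this offer, or add client $k+1$ to it. Therefore
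$$\frac{H_s(k+1)-H_s(k)}{d_{k+1}}\le P\le\frac{H_s(k)-H_s(k-1)}{d_k}.$$
So $H_s$ is concave, and hence so are $E_s$ and $\sum_sE_s$.

*2) It suffices to treat plans in which each offer serves an interval.* Fix the offers of $\pi$, and choose the served set and assignment to maximize $u(S(\pi))-w\cdot\mathrm{cost}(\pi)$. One maximizer serves client $k$ exactly when it has a best offer whose slope satisfies $wP<u_k/d_k$, and uses that offer. By step 1, each offer then serves an initial segment of its run. Deleting unused offers can only increase the objective.

We may thus assume that the offers serve intervals $(h_a,k_a]$ at costs $\gamma_a$, where $\sum_a\gamma_a=\mathrm{cost}(\pi)$ and
$$0=k_0\le h_1\le k_1\le h_2\le\dots\le h_p\le k_p\le n.$$
If there are fewer than $p$ offers, we append empty intervals $(n,n]$ with $\gamma_a=0$.

*3) Telescoping.* For $0\le s<q$ and $1\le a\le p$,
$$E_{s+1}(k_a)-E_s(h_a)\le\gamma_a.\tag{7}$$
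Indeed, $H_{s+1}(k_a)\le H_s(h_a)+\gamma_a$ holds by (5) for a nonempty interval, and by $H_{s+1}\le H_s$ for an empty one. Truncation at $\Gamma$ preserves this inequality.

For $0\le a\le p$, let
$$J_a=\{0,\dots,q\}\setminus\{a,\dots,a+w-1\},\qquad \Phi_a(k)=\sum_{s\in J_a}E_s(k).$$
Each $J_a$ has $p$ elements, and each $\Phi_a$ is nondecreasing. Sum (7) over the $w$ values $s=a-1,\dots,a+w-2$. This uses exactly the terms $E_s(k_a)$ with $s\notin J_a$ and the terms $E_s(h_a)$ with $s\notin J_{a-1}$. Hence
$$\begin{aligned}u\big((h_a,k_a]\big)&=\sum_{s=0}^q\big(E_s(k_a)-E_s(h_a)\big)\\&\le w\gamma_a+\Phi_a(k_a)-\Phi_{a-1}(h_a)\\&\le w\gamma_a+\Phi_a(k_a)-\Phi_{a-1}(k_{a-1}).\end{aligned}$$
Summing over $a$ gives $u(S(\pi))\le w\cdot\mathrm{cost}(\pi)+\Phi_p(k_p)$, and $\Phi_p(k_p)\le p\Gamma$. ■

### B. Approximation Ratio

*Theorem 1:* For $q\ge pf$, Pool-LP runs in polynomial time and returns a $q$-pool solution of cost at most $\kappa\alpha\,\mathrm{OPT}_p$. In concave models, its cost is also at most $\alpha(\mathrm{OPT}_p+p\sum_jc_j)$.

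*Proof:* Fix a DC $j$ with $A_j\neq\emptyset$, and let $Z_j$ be its contribution to (2). Apply Lemma 3 to $A=A_j$, so that $\Gamma$ is the cost of the plan found in Step 3.

Draw $\pi$ with probability $z_{j\pi}$ and remove the clients outside $A_j$. The expected cost is at most $Z_j$, and each client of $A_j$ is served with probability at least $1/f$. Taking expectations in (6),
$$\frac{(q+1)\Gamma}{f}\le p\,\Gamma+(q+1-p)Z_j.$$
Since $q+1>pf$, this rearranges to $\Gamma\le\alpha Z_j$. The total cost is therefore at most $\alpha\,\widehat{\mathrm{OPT}}_p$, and Lemma 1 gives both bounds.

It remains to bound the running time. The dual of Plan-LP has variables $u_i\ge0$ and $v_j$, and a constraint $u(S(\pi))-\mathrm{cost}(\pi)\le v_j$ for each $p$-plan $\pi$ of DC $j$. Lemma 2 is a separation oracle for these constraints. The ellipsoid method thus finds an optimal primal solution of polynomial support in polynomial time [7]. Step 3 is polynomial by Lemma 2. ■

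When $f$ is large, standard randomized rounding of Plan-LP is an alternative. Draw $r=\lceil\ln 4N\rceil$ independent plans at each DC. By (4), a given client is missed with probability at most $e^{-r}$. By Markov's inequality, with probability at least $1/2$ we obtain a $pr$-pool solution of cost at most $4r\kappa\,\mathrm{OPT}_p$.

## V. Boundary Algorithm

At $q=pf-1$ the denominator in (1) vanishes, but a ratio independent of the demands is still possible. For a threshold $V$, let
$$I_{ij}=\{\tau\in R_j:\ \tau\ge t_{ij},\ \hat g_j(d_i,\tau)\le V\}.$$
These are the reaches that admit client $i$ and could serve it alone cheaply. Since $\hat g_j$ is nondecreasing in $\tau$, each $I_{ij}$ is an interval of $R_j$. Each client has at most $f$ nonempty intervals.

Treat the sets $R_j$ as disjoint. Let $Q$ be the polytope of nonnegative weights $y$ on $\bigcup_jR_j$ satisfying $y(R_j)\le p$ for all $j$ and $\sum_jy(I_{ij})\ge1$ for all $i$.

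**Algorithm 2** Pool-Stab

> Run the following steps for each value $V=\hat g_j(d_i,\tau)$, and return the cheapest solution found.
>
> **Step 1** For each client $i$, find by linear programming a point $y^i\in Q$ and a DC $j(i)$ with $y^i(I_{i,j(i)})\ge1$. If this fails, discard $V$.
>
> **Step 2** Find $\theta\in\{1,\dots,N^2\}$ such that $y:=\sum_{k=1}^N\theta^{k-1}y^k\big/\sum_{k=1}^N\theta^{k-1}$ satisfies $y(I_{i,j(i)})\ne1/f$ for all $i$.
>
> **Step 3** At each DC, lay out the reaches in increasing order, starting at 0, as consecutive half-open segments of lengths $y(\tau)$. Select the reaches whose segments contain one of $1/f,2/f,\dots,(pf-1)/f$.
>
> **Step 4** Assign each client to a selected reach in one of its intervals. Open the cheapest sufficient pool for each reach used.

*Theorem 2:* For $f\ge2$, Pool-Stab runs in polynomial time and returns a $(pf-1)$-pool solution of cost at most $\kappa N\,\mathrm{OPT}_p$.

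*Proof:* Suppose Step 1 succeeds for $V$. The equation $y(I_{i,j(i)})=1/f$ says that $\theta$ is a root of
$$\sum_{k=1}^N\theta^{k-1}\big(y^k(I_{i,j(i)})-1/f\big).$$
The coefficient for $k=i$ is positive, so this polynomial has at most $N-1$ roots. At most $N(N-1)$ values of $\theta$ are excluded in total, and Step 2 succeeds.

The point $y$ lies in $Q$. So client $i$ has at most $f$ nonempty intervals, of total weight at least 1, and one of them has weight different from $1/f$. Some interval $I_{ij}$ therefore has weight greater than $1/f$. Its segments form a subinterval of $[0,p)$ of length greater than $1/f$. The interior of this subinterval contains a multiple of $1/f$, which lies strictly between 0 and $p$. Hence $I_{ij}$ contains a selected reach, and Step 4 succeeds.

Each DC opens at most $pf-1$ pools. The function $\hat g_j(\cdot,\tau)$ is concave and nonnegative, hence subadditive, so the total cost is at most $NV$.

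Now take plans attaining $\widehat{\mathrm{OPT}}_p$. If client $i$ uses the offer $(\tau,F,P)$ at DC $j$, then $\hat g_j(d_i,\tau)\le F+Pd_i\le\widehat{\mathrm{OPT}}_p$. Let $V$ be the largest of these $N$ values of $\hat g$. For this $V$, the indicator vector of the reaches in the plans can serve as every $y^i$, so Step 1 succeeds. Lemma 1(b) completes the bound. There are polynomially many values of $V$, and each requires at most $Nf$ linear programs. ■

## VI. Hardness Results

In this section $p$, $q$ and $f\ge2$ are constants. Both reductions use the following encoding, with integer parameters $K\ge1$ and $W\ge2$.

Each client has a *level* $a\in\{1,\dots,K\}$ and a *list* of at most $f$ DCs. Put
$$T=2,\qquad B=NfqW,\qquad r_a=B^{-a},\qquad \tau_a=T-\frac1{1-r_a}.$$
Then $0\le\tau_1<\dots<\tau_K$. An M/M/1 server of unit service rate has mean delay $1/(1-\lambda)$, so it sustains exactly the rate $r_a$ at reach $\tau_a$.

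A client of level $a$ has demand $r_a/N$. Its delay is $\tau_a$ to the DCs on its list and $3>T$ to all others, which are unusable. The total demand of level $a$ is at most $r_a$. Call a DC *large* if it runs a pool of at least $W$ VSs.

*Lemma 4:* Suppose $C_j(m,\tau_a)\le mr_a$ whenever $m<W$. In any $q$-pool solution, the list of a client of level $a$ contains a DC that is large or runs a pool of reach $\tau_a$.

*Proof:* The client uses at most $fq$ pools, so one of them has load at least $r_a/(Nfq)=Wr_{a+1}$. Its reach is at least $\tau_a$. If the reach is greater, fewer than $W$ VSs cannot carry this load. ■

### A. At Least $pf-1$ Pools

We use the reduction of Khot and Regev in the following form, obtained by complementing the sets in their construction.

*Fact 1 ([11]):* Assume the UGC. Let $\eta>0$ be a sufficiently small rational, and let $b=1/f+\eta$. There is a finite set $Y$ for which the following problem is NP-hard. The input is a finite set $X$ and a hypergraph on $X\times2^Y$ whose edges have at most $f$ vertices. Vertex $(x,S)$ has weight $b^{|S|}(1-b)^{|Y|-|S|}/|X|$. The task is to distinguish two cases.

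- Yes: there are $X_0\subseteq X$ with $|X_0|\ge(1-\eta)|X|$ and $\sigma:X_0\to Y$ such that $\{(x,S):x\notin X_0\text{ or }\sigma(x)\in S\}$ meets every edge.
- No: every vertex set containing no edge has weight at most $\eta$.

*Theorem 3:* Assume the UGC. Let $q\ge pf-1$, and read $\alpha=\infty$ if $q=pf-1$. For all constants $1\le\beta<\alpha$ and $\varepsilon>0$, it is NP-hard to find a $q$-pool solution of cost at most $\beta(\mathrm{OPT}_p+p\sum_jc_j)$. This holds even if all DCs share one model that is superadditive and concave and has $\kappa\le1+\varepsilon$.

*Proof:* Take an instance from Fact 1, with $\eta$ to be fixed at the end. Let $K=q+1$, $m_0=\lceil1/\varepsilon\rceil$ and $W=\lceil p(m_0+2)/\eta\rceil$. Every DC has capacity
$$C(m,\tau_a)=\begin{cases}\max\{0,m-m_0\}\,r_a,&m<W,\\ m,&m\ge W.\end{cases}$$
A small pool thus has an overhead of $m_0$ VSs and otherwise consists of M/M/1 servers, while a pool of $W$ VSs runs at full utilization.

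The model is superadditive because $C(m,\tau_a)/m$ is nondecreasing in $m$. Since $\Lambda\le1$, a load $\lambda$ needs $\lceil\min\{m_0+\lambda/r_a,W\}\rceil$ VSs. So the model is concave, $\kappa\le1+1/m_0\le1+\varepsilon$, and we can take $M_j=W$.

*DCs.* Since $K\ge pf$, the number
$$\xi=\frac{bK-p}{K-p}$$
lies in $(0,1)$. Define a distribution $\nu$ on sets of levels. With probability $\xi$, take all $K$ levels; otherwise take a uniformly random set of $p$ levels. Each level is included with probability $\xi+(1-\xi)p/K=b$.

Create a DC $(x,\omega)$ for each $x\in X$ and each tuple $\omega=(\omega_y)_{y\in Y}$ of sets in the support of $\nu$. Its price per VS is $\prod_y\nu(\omega_y)/|X|$, so the prices sum to 1. For each level $a$, map DCs to vertices by
$$\phi_a(x,\omega)=\big(x,\{y:a\in\omega_y\}\big).$$
The total price of the DCs that $\phi_a$ maps to a vertex equals the weight of that vertex.

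*Clients.* For each level $a$, each edge $e$, and each choice of one DC from $\phi_a^{-1}(v)$ for every $v\in e$, create a client of level $a$ with these DCs as its list. The instance has polynomial size, since $Y$, $K$ and $f$ are fixed.

*Yes case.* Each DC with $x\notin X_0$, or with $\omega_{\sigma(x)}$ equal to the full set of levels, opens one pool of $W$ VSs at its largest reach. These DCs have total price at most $\eta+\xi$. Every other DC opens a pool of $m_0+1$ VSs and reach $\tau_a$ for each of the $p$ levels $a\in\omega_{\sigma(x)}$. Such a pool can carry all demand of level $a$. Pools that no client needs are omitted.

Consider a client of level $a$ built from an edge $e$. The vertex cover of Fact 1 meets $e$, so some DC on the list has $x\notin X_0$ or $a\in\omega_{\sigma(x)}$. That DC can serve the client. Hence
$$\mathrm{OPT}_p+p\sum_jc_j\le(\xi+\eta)W+p(m_0+2)\le(\xi+2\eta)W.$$

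*No case.* Take any $q$-pool solution. Let $U_a$ be the set of DCs that are not large and have no pool of reach $\tau_a$. If $\phi_a(U_a)$ contained an edge, some client of level $a$ would have its whole list in $U_a$, contradicting Lemma 4. So $\phi_a(U_a)$ has weight at most $\eta$, and $U_a$ has total price at most $\eta$.

There are $q+1$ levels, so every DC that is not large lies in some $U_a$. The large DCs thus have total price at least $1-K\eta$, which gives
$$\mathrm{OPT}_q\ge(1-K\eta)W.$$

As $\eta\to0$, the ratio $(1-K\eta)/(\xi+2\eta)$ tends to $(K-p)/(K/f-p)=\alpha$ if $K>pf$, and to infinity if $K=pf$. Fix $\eta$ so that the ratio exceeds $\beta$. A solution with the stated guarantee then distinguishes the two cases. ■

### B. At Most $pf-2$ Pools

*Fact 2 ([4], Theorem 1.2):* Fix integers $1\le p<k<pf$. Consider formulas whose variables range over $\{1,\dots,f\}$ and whose clauses each consist of $k$ literals of the form "$x\ne v$", not necessarily distinct. It is NP-hard to distinguish two cases.

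- Yes: some assignment falsifies at most $p$ literals in every clause.
- No: every assignment falsifies all literals of some clause.

In the notation of [4], this is $(1,k-p,k)$-SetSAT with set size $f-1$ and domain size $f$.

*Theorem 4:* Let $p\le q\le pf-2$, and fix an integer $c\ge1$. It is NP-hard to find a $q$-pool solution of cost at most $(N+M)^c\,\mathrm{OPT}_p$. This holds even if all $c_j=1$ and every pool splits its traffic evenly among identical M/M/1 servers.

*Proof:* Take a formula from Fact 2 with $k=q+1$, and use $K=fq+1$ levels. Create a DC for each clause and each injective map from its $k$ positions to the levels. We say that this DC *holds* each literal at the level to which its position is mapped. A DC holds at most one literal per level.

For each variable $x$, each level $a$, and each tuple of DCs $(j_1,\dots,j_f)$ in which $j_v$ holds "$x\ne v$" at level $a$, create a client of level $a$ with this list. Let $C(m,\tau_a)=mr_a$ and $W=pM(N+M)^c+1$. Tables of length $M_j=B^K$ suffice, so the instance has polynomial size.

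*Yes case.* Let $\sigma$ be the promised assignment. Each DC opens a pool of one VS at each level where it holds a false literal, omitting pools that no client needs. This uses at most $p$ pools per DC. The client built from $x$, $a$ and $(j_1,\dots,j_f)$ is served by $j_{\sigma(x)}$. Hence $\mathrm{OPT}_p\le pM$.

*No case.* Suppose a $q$-pool solution costs less than $W$. Then no DC is large. For each variable $x$ and level $a$, there is a value $v$ such that every DC holding "$x\ne v$" at level $a$ runs a pool of reach $\tau_a$. Otherwise, choosing one counterexample for each $v$ would give a client that violates Lemma 4. Call this value $\sigma_a(x)$.

Since $K=fq+1$, some value $\sigma(x)$ equals $\sigma_a(x)$ for at least $k$ levels $a$. The assignment $\sigma$ falsifies all literals "$x_1\ne v_1$", …, "$x_k\ne v_k$" of some clause, so $\sigma(x_h)=v_h$ for every $h$. Choose distinct levels $a_1,\dots,a_k$ greedily so that $\sigma_{a_h}(x_h)=v_h$. The DC given by this clause and the map $h\mapsto a_h$ then runs $k=q+1$ pools, a contradiction.

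Hence $\mathrm{OPT}_q\ge W>(N+M)^c\,pM$ in the No case, and the stated guarantee would distinguish the two cases. ■

## VII. Conclusions

We have determined how many pools per DC are needed to compete with a $p$-pool optimum, for superadditive models in which each client can use at most $f\ge2$ DCs. A polynomial ratio requires exactly $pf-1$ pools unless P = NP. Under the UGC, a constant ratio requires exactly $pf$, and from that point on the optimal asymptotic ratio for concave models is $f(q+1-p)/(q+1-pf)$.

Two gaps remain. At $q=pf-1$, the best ratio is superconstant under the UGC and at most $\kappa N$. For general superadditive models with $q\ge pf$, it lies between $\alpha$ and $2\alpha$. Our lower bounds also use widely varying demands and delays that need not come from geographic distances, so fewer pools may suffice on geographic instances.

## References

[1] P. Austrin, V. Guruswami and J. Håstad, $(2+\varepsilon)$-SAT is NP-hard, *SIAM J. Computing*, Vol. 46, No. 5, 2017.

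[2] J. Blum, Y. Disser, A. E. Feldmann, S. Gupta and A. Zych-Pawlewicz, On sparse hitting sets: from fair vertex cover to highway dimension, arXiv:2208.14132, 2022.

[3] J. Brakensiek and V. Guruswami, Promise constraint satisfaction: structure theory and a symmetric Boolean dichotomy, *Proceedings of SODA'2018*.

[4] A. Brandts, M. Wrochna and S. Živný, The complexity of promise SAT on non-Boolean domains, *ACM Trans. Computation Theory*, 2021; arXiv:1911.09065.

[5] K. Elbassioni, R. Gajjala and S. Ray, Tight approximation thresholds for geometric stabbing, arXiv:2607.28062, 2026.

[6] D. R. Gaur, T. Ibaraki and R. Krishnamurti, Constant ratio approximation algorithms for the rectangle stabbing problem and the rectilinear partitioning problem, *J. Algorithms*, Vol. 43, No. 1, 2002.

[7] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

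[8] S. Guha, R. Hassin, S. Khuller and E. Or, Capacitated vertex covering, *J. Algorithms*, Vol. 48, No. 1, 2003.

[9] D. S. Hochbaum, Approximation algorithms for the set covering and vertex cover problems, *SIAM J. Computing*, Vol. 11, No. 3, 1982.

[10] K. Jain and V. V. Vazirani, Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation, *J. ACM*, Vol. 48, No. 2, 2001.

[11] S. Khot and O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, *J. Computer and System Sciences*, Vol. 74, No. 3, 2008.

[12] OpenAI, The Unique Games Theorem, preprint, September 2026, *github.com/openai/math*.

[13] G. N. Rouskas, *Internet Tiered Services: Theory, Economics, and Quality of Service*, Springer, 2009.

[14] A. Wagelmans, S. van Hoesel and A. Kolen, Economic lot sizing: an $O(n\log n)$ algorithm that runs in linear time in the Wagner–Whitin case, *Operations Research*, Vol. 40, Suppl. 1, 1992.

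[15] H. M. Wagner and T. M. Whitin, Dynamic version of the economic lot size model, *Management Science*, Vol. 5, No. 1, 1958.

[16] J. Xu, J. Tang, B. Mumey, W. Zhang, K. Kwiat and C. Kamhoua, Cost-efficient virtual server provisioning and selection in distributed data centers, *Proceedings of IEEE ICC'2015*.
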